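# Order-optimal Coded Entry Capture for Nonlinear Systems with Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many events are needed to bring the tracking error of an uncertain strict-feedback system into a prescribed set by a deadline. The system has order $n\ge2$, drift of known growth exponent $q\ge1$, and an initial state of size $R$. The state is measured exactly, the channel is ideal, and the input is held between events but is not limited in amplitude. When the drift bound is large enough, the optimal worst-case number of input updates has order $R^\gamma$. Here $\gamma=0$ for $q<2$, $\gamma=2^{n-2}-1$ for $q=2$, and $\gamma=(q-1)(q^{n-1}-1)$ for $q>2$. For $\gamma>0$, the lower bound holds on a single time-invariant plant, even with full model knowledge and real-valued messages. It is attained with 3-bit strings and no knowledge of the plant's constants. For $\gamma=0$, the number of strings can grow arbitrarily slowly in $R$. In contrast, decoders with bounded increments, such as that of Ji, Ge and Zhao, need at least order $R^{q^n}$ strings in the worst case, counted up to one time unit past the deadline.

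## 1. Introduction

A networked controller may be switched on far from its target and still have to meet a deadline. Event-triggered control saves transmissions by updating the input only when needed (Tabuada, 2007), and coding shortens each transmission (Xing et al., 2019).

Ji et al. (2024) combine these ideas in a Coded Event-triggered Control for uncertain strict-feedback systems. It solves the *Entry Capture Problem*: from any initial condition, the tracking error satisfies prescribed constraints after a given time. Each transmitted string changes the input by one of finitely many increments. Their analysis excludes Zeno behavior, but does not determine how the number of strings depends on the initial condition. Two questions follow.

(i) **Unavoidable cost.** How many events must any scheme spend to capture an initial state of size $R$?

(ii) **Attainability.** Can short strings attain that number when the plant is unknown?

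On the first question, Tallapragada and Cortés (2014) study bit rates for linear plants, and Xue and Guo (2002) derive sampling limits caused by nonparametric uncertainty. Switchings of bounded time-optimal controls are counted in Ovseevich (2013) and Dalin et al. (2026). Closest in spirit, Kawski (1988) shows that small-time local controllability can require unboundedly many switchings. Our obstruction concerns large states, and needs neither uncertainty, an input bound, nor a short horizon.

On the second question, Liberzon and Trenn (2013) achieve funnel tracking with two input values under feasibility conditions, and Lanza et al. (2024) give a sampled-data design based on known bounds. Schaa and Berger (2026) obtain event-triggered funnel control with a positive dwell time for unknown first-order plants. Karafyllis and Kravaris (2007) stabilize globally by chaining sets that are reachable with constant inputs. To our knowledge, no earlier work gives the optimal dependence on $R$ for strict-feedback systems.

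We answer both questions for drifts of growth exponent $q$, with exact state feedback and unconstrained input amplitude. Put

$$
\gamma=\begin{cases}0,&1\le q<2,\\ 2^{n-2}-1,&q=2,\\ (q-1)(q^{n-1}-1),&q>2.\end{cases}\tag{1}
$$

The contributions are as follows.

(i) When $\gamma>0$, we construct one plant on which every capturing input changes sign at least order $R^\gamma$ times (Theorem 1).

(ii) We design a 3-bit controller that makes $O(R^\gamma)$ input updates before the deadline (Theorem 4). Quadratic growth is thus a threshold, at which the optimal exponent jumps.

(iii) We show that bounded increments cost a strictly larger power of $R$ in the worst case, for every $n$ and $q$ (Theorems 1 and 2).

(iv) For $3/2<q<2$ and time-varying drifts with a known bound, we determine the number of constant pieces needed to bring in a distant state to within a factor of four. It is exponential in $n$ (Theorem 3).

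## 2. Problem Formulation and Preliminaries

Let $n\ge2$ and consider

$$
\dot x_i=f_i(t,\bar x_i)+g_i(t,\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\tag{2}
$$

where $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$. The functions $f_i,g_i$ are measurable in $t$ and continuous in the state. Solutions are in the sense of Carathéodory and need not be unique. For a vector $v$, write $\langle v\rangle=\max\{1,\|v\|_\infty\}$. We set $\operatorname{sgn}0=1$.

**Assumption 1.** For a known $q\ge1$ and an unknown $K\ge1$,

$$|f_i|\le K\langle\bar x_i\rangle^q,\qquad K^{-1}\le g_i\le K.$$

The class of these plants is denoted by $\mathcal P(q,K)$.

**Assumption 2.** The reference $y_d$ and the boundaries $e_l,e_u$ are known, bounded and Lipschitz, and $\varepsilon=\frac12\inf_t(e_l+e_u)>0$.

**Definition 1** (Ji et al., 2024)**.** A solution is *captured* by time $T>0$ if it exists for all $t\ge0$ and $-e_l<x_1-y_d<e_u$ for all $t\ge T$.

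With $r=y_d+(e_u-e_l)/2$, it suffices that $|x_1-r|<\varepsilon$ for $t\ge T$.

**Definition 2.** A *coded controller* observes $x$ causally and sends strings from a finite alphabet at times $0=t_0<t_1<\cdots$, without delay or loss. On $[t_k,t_{k+1})$, the decoder holds a value of $u$ determined only by the strings received so far. The number of strings sent in $[0,t]$ is $N(t)$.

**Remark 1.** For time-invariant plants, Assumption 1 is the setting of Ji et al. (2024) with bounding functions $(1+\|\bar x_i\|_2^2)^{q/2}$. Their decoder starts from a real value $u(0)$, and each string changes $u$ by at most a constant $\bar p$. We say that such an input has *increments bounded by $\bar p$*.

## 3. Main Results on Lower Bounds

Throughout this section, $x(0)=(R,0,\dots,0)$ with $R\ge2$, and $t^*$ is the first time at which $x_1=R/2$. For large $R$, capture forces $t^*\le T$.

### 3.1 Auxiliary Functions

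Let $q\ge2$ and $2\le k\le n$. Take the first $k-1$ equations of the plant to be

$$
\dot x_1=|x_1|^{q-1}x_1+x_2,\qquad \dot x_i=-|x_i|^{q-1}x_i+x_{i+1}\quad(2\le i<k).\tag{3}
$$

Set $s_i=(q-1)q^{k-i}$ and $\gamma_i=s_i-q+1$, so that $\gamma_i\ge1$ for $i<k$. Define

$$
W=\frac{s_2}{\gamma_1}|x_1|^{\gamma_1}-\sum_{i=2}^{k-1}\frac{s_{i+1}}{\gamma_i}|x_i|^{\gamma_i}.\tag{4}
$$

The function $W$ must decrease during capture, but it can do so only when $x_k$ is large.

**Lemma 1.** Let $\xi=|x_{k-1}|^q$. Almost everywhere along (3),

$$\dot W\ge-|x_k|^{q-1},\tag{5}$$

$$\dot W\ge|x_1|^{s_1}+\xi^{q-2}\big[(q-2)\xi-(q-1)|x_k|\big].\tag{6}$$

**Proof.** We have $\frac{d}{dt}|x_1|\ge|x_1|^q-|x_2|$, and $-\frac{d}{dt}|x_i|\ge|x_i|^q-|x_{i+1}|$ for $2\le i<k$. Since $\gamma_i-1=q(s_{i+1}-1)$,

$$\dot W\ge\sum_{i=1}^{k-1}s_{i+1}\big(|x_i|^q\big)^{s_{i+1}-1}\big(|x_i|^q-|x_{i+1}|\big),$$

with the convention $0^0=1$. Convexity gives $sa^{s-1}(a-b)\ge a^s-b^s$ for $a,b\ge0$ and $s\ge1$. Hence the $i$th term is at least $|x_i|^{s_i}-|x_{i+1}|^{s_{i+1}}$. Telescoping all terms gives (5). Telescoping all but the last gives (6). $\square$

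Given $A\ge0$, call an interval *$A$-one-sided* if $\sigma u\ge-A$ almost everywhere on it for some $\sigma\in\{1,-1\}$. Every interval on which $u$ keeps one sign has this property.

**Lemma 2.** Let $\Psi(t)$, $0\le t\le t^*$, take values in an interval of length $L>0$. For both signs $\sigma$, suppose that $W+\sigma\Psi$ is nondecreasing on every interval where

$$\sigma u\ge-A,\qquad\sigma\sin(W/L)\ge\tfrac12.\tag{7}$$

Then every partition of $[0,t^*]$ into $A$-one-sided intervals has at least $c_0R^{\gamma_1}/L$ members, where $c_0=s_2(1-2^{-\gamma_1})/(3\pi\gamma_1)$.

**Proof.** The set $\{w:\sigma\sin(w/L)\ge\frac12\}$ consists of bands of length $2\pi L/3$, repeated with period $2\pi L$. Suppose $W$ drops by more than $3\pi L$ over an interval where $\sigma u\ge-A$. Then, on some subinterval, $W$ passes from the top to the bottom of a band without leaving it. There (7) holds, so $W$ can drop by at most $L<2\pi L/3$, a contradiction.

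Thus each member of the partition lowers $W$ by at most $3\pi L$. By (4), $W(0)-W(t^*)\ge(s_2/\gamma_1)(1-2^{-\gamma_1})R^{\gamma_1}$. $\square$

### 3.2 Unavoidable Events

For $q>2$, take $k=n$ and complete (3) by

$$\dot x_n=2\beta(1+x_n^2)^{q/2}\sin(W/L)+u,\tag{8}$$

where

$$z_0=\frac{\min\{1,q-2\}}{2(q-1)},\qquad\beta=q-1+(2q+1)z_0^{-q},\qquad L=\frac{2z_0^{2-q}}{q-2}.$$

For $q=2$ and $n\ge3$, take $k=n-1$ and complete (3) by

$$\dot x_{n-1}=x_n,\qquad\dot x_n=4(1+x_{n-1}^2+x_n^2)\sin(W/\pi)+u.\tag{9}$$

In both cases $\gamma_1=\gamma$. The plant is time-invariant, locally Lipschitz and independent of $R$. It belongs to $\mathcal P(q,K_0)$ for some $K_0=K_0(q)$.

**Theorem 1.** *Let $\gamma>0$ and consider the plant just defined. Put $A=(R/2)^{q^n}$ if $q>2$, and $A=0$ if $q=2$. There is $c=c(n,q)>0$ such that every locally integrable input that brings $x_1$ to $R/2$ has the following properties.*

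(i) *Every partition of $[0,t^*]$ into $A$-one-sided intervals has at least $cR^\gamma$ members. In particular, a piecewise constant input has at least $cR^\gamma$ pieces.*

(ii) *If $q>2$ and $u$ is piecewise constant with increments bounded by $\bar p$, it has at least $2A(cR^\gamma-1)/\bar p$ jumps. This quantity has order $R^{\gamma+q^n}$.*

**Proof.** **Step 1: part (i) for $q>2$.** Put

$$D_0=(R/2)^{q^{n-1}}\ge1,\qquad D=D_0+\xi,\qquad z=x_n/D.$$

Then $A=D_0^q$, and $|x_1|^{s_1}\ge D_0^{q-1}$ on $[0,t^*]$.

If $|z|\le z_0$, then $(q-1)|x_n|\le\min\{1,q-2\}\max\{D_0,\xi\}$. For $\xi\ge D_0$, the bracket in (6) is therefore nonnegative. For $\xi<D_0$, the last term of (6) is at least $-D_0^{q-1}$. For arbitrary $z$, we can discard the nonnegative terms of (6). These observations give

$$\dot W\ge0\ \text{ if }|z|\le z_0,\qquad\dot W\ge-(q-1)D^{q-1}|z|\ \text{ always}.\tag{10}$$

Since $|x_{n-1}|^{q-1}\le D$ and $|\dot x_{n-1}|\le D(1+|z|)$, we have $|\dot D|\le qD^2(1+|z|)$. Under (7), equation (8) gives $\sigma\dot x_n\ge\beta D^q|z|^q-D^q$. For $|z|>z_0$, it follows that

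$$\sigma\dot z\ge\beta D^{q-1}|z|^q-D^{q-1}-qD|z|(1+|z|)\ge(q-1)D^{q-1}|z|^q.\tag{11}$$

The last inequality uses $D\le D^{q-1}$, $1\le(|z|/z_0)^q$ and $|z|(1+|z|)\le2(|z|/z_0)^q$.

Let $\Psi=\int_0^z|v|^{1-q}\mathbf 1_{\{|v|>z_0\}}\,dv$. Its range has length $L$. By (10) and (11), $\dot W+\sigma\dot\Psi\ge0$ almost everywhere under (7), so Lemma 2 applies.

**Step 2: part (i) for $q=2$.** Put $D=(1+x_{n-1}^2)^{1/2}$ and $z=x_n/D$. Then $\dot z=\dot x_n/D-z^2x_{n-1}/D$. Under (7), with $A=0$ and $L=\pi$,

$$\sigma\dot z\ge2D(1+z^2)-z^2\ge D(1+z^2).$$

Hence $\Psi=\arctan z$ satisfies $\sigma\dot\Psi\ge|x_{n-1}|\ge-\dot W$, by (5). Lemma 2 applies again.

**Step 3: part (ii).** Group consecutive pieces into blocks of $\lfloor2A/\bar p\rfloor+1$, with the last block possibly shorter. On each block, $u$ varies by at most $2A$, so the block is $A$-one-sided. An input with $\nu$ jumps has at most $1+\nu\bar p/(2A)$ blocks. Part (i) now gives the claim. $\square$

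**Remark 2.** Theorem 1 concerns the input itself, so neither model knowledge nor information carried by event times can circumvent it. It also shows that no controller capturing this plant has a dwell time independent of the initial state. The proof exploits the failure of Nagumo's (1937) quadratic growth condition. Related finite-escape effects obstruct output feedback in Mazenc et al. (1994).

### 3.3 Decoders with Bounded Increments

The next bound covers every $q\ge1$. Note that $q^n>\gamma$ in all cases.

**Theorem 2.** *Consider the plant in $\mathcal P(q,1)$ whose $n$ equations all have the form (3), with $x_{n+1}=u$. For large $R$, every piecewise constant input that achieves capture by time $T$ satisfies:*

(i) *$\sup_{[0,T]}|u|\ge R^{q^n}$;*

(ii) *if its increments are bounded by $\bar p$, it has at least $R^{q^n}/(2\bar p)$ jumps in $[0,T+1]$, whatever the value of $u(0)$.*

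**Proof.** For $i\ge2$, the damping and $x_i(0)=0$ give $\sup|x_i|^q\le\sup|x_{i+1}|$ on $[0,T]$. If $\sup|x_2|<R^q$, then $x_1$ never falls below $R$. This proves (i).

If (ii) fails, then $\sigma u>R^{q^n}/2$ on $[0,T+1]$ for one sign $\sigma$. Hence $\sigma x_i\ge0$ there for all $i\ge2$. Suppose $i\ge2$ and $\sigma x_{i+1}\ge a$ on $[s,T+1]$. Then $\sigma\dot x_i\ge a/2$ whenever $\sigma x_i\le(a/2)^{1/q}$, so

$$\sigma x_i\ge\min\{(a/2)^{1/q},\,aT/(2n)\}\quad\text{on }[s+T/n,T+1].$$

Applying this for $i=n,\dots,2$ shows that $\inf_{[T,T+1]}\sigma x_2\to\infty$ as $R\to\infty$. However, capture and the first equation bound $|\int_T^{T+1}x_2\,dt|$ independently of $R$. $\square$

## 4. Event-triggered Control with a Known Bound

The idea is easiest to see for $n=2$. A pulse sets $x_2$ to a large value, and the plant then coasts with $u=0$ while $x_1$ approaches its target. Further pulses restore $x_2$ before the drift can spoil it, and a last pulse returns it to zero. For higher orders, the same procedure is used recursively to set $x_2$. In this section, $K$ is known.

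**Step 1: scales.** Let $\kappa=q$ if $q\ge2$, and $\kappa=2/(2-q)$ otherwise. Thus $\kappa\ge\max\{2,q\}$. Given $M_1=M\ge1$ and $\Lambda\ge2$, define for $i=1,\dots,n$

$$M_{i+1}=V_{i+1}=\Lambda M_i^\kappa,\qquad\tau_i=\frac{M_{i+1}^{1-q}}{2^{q+4}K}.\tag{12}$$

There is one exception. If $q=2$, the index $i=n-1$ is called *critical*, and there we set

$$E=e^{\Lambda M_{n-1}},\qquad V_n=E^2,\qquad M_n=E^3,\qquad\tau_{n-1}=\infty.\tag{13}$$

Since $E\ge\Lambda M_{n-1}^2$, we always have $M_{i+1}\ge\Lambda M_i^\kappa$. Put $U=M_{n+1}$ and $\theta=1/(\Lambda U)$.

**Step 2: procedure.** A *piece* holds one of the inputs $0,\pm U$. Its stopping rule is tested at positive multiples of $\theta$ after its start. The procedure $\mathrm{Move}_i(a)$ fixes $\sigma=\operatorname{sgn}(a-x_i)$ when called, and then acts as follows.

- If $i=n$, it holds $u=\sigma U$ until $\sigma(x_n-a)\ge0$.
- If $i<n$, it performs *rounds* until one ends with $\sigma(x_i-a)\ge0$, and then calls $\mathrm{Move}_{i+1}(0)$. A round is a call of $\mathrm{Move}_{i+1}(\sigma V_{i+1})$ followed by a *coast*. The coast holds $u=0$ until $\sigma(x_i-a)\ge0$ or until it has lasted at least $\tau_i$.

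**Lemma 3.** There are $C$ and $\Lambda_0$, depending only on $n,q,K$, with the following property. Let the plant lie in $\mathcal P(q,K)$, let $\Lambda\ge\Lambda_0$ and $|a|\le M$, and suppose that initially $|x_k|\le2M_k$ for all $k$. Then, for $i=1$:

(a) $\mathrm{Move}_i(a)$ terminates within time $CM_i^{1-\kappa}/\Lambda$.

(b) Meanwhile, $x_i$ stays within $C/\Lambda$ of the segment joining its initial value to $a$, and $|x_k|\le2M_k+C/\Lambda$ for $k>i$.

(c) At termination, $|x_i-a|\le C/\Lambda$ and $|x_k|\le C/\Lambda$ for $k>i$.

Moreover, $\mathrm{Move}_1(a)$ uses at most $BM^\gamma$ pieces, where $B=B(n,q,K,\Lambda)$. If $\gamma=0$, it uses $2^n-1$ pieces.

**Proof.** Below, $C$ may change from line to line but never depends on $M$ or $\Lambda$. We take $\Lambda$ sufficiently large.

First modify the plant. On the right-hand side of (2), replace each $x_k$, $k\le n$, by its projection $\tilde x_k$ onto $[-3M_k,3M_k]$. Then $|f_i|\le K(3M_i)^q\le M_{i+1}/(4K)$, and therefore

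$$|\dot x_i|\le4KM_{i+1},\tag{14}$$

$$\sigma x_{i+1}\ge M_{i+1}/2\ \Longrightarrow\ \sigma\dot x_i\ge M_{i+1}/(4K),\tag{15}$$

$$u=0\ \Longrightarrow\ |\dot x_i|\le2K\langle\tilde x\rangle^q.\tag{16}$$

By (14), each coordinate moves by at most $4K/\Lambda$ in time $\theta$.

For the modified plant, we prove (a)–(c) by descending induction on $i$. The hypothesis at index $i$ is that $|a|\le M_i$ and initially $|x_k|\le2M_k$ for $k\ge i$.

For $i=n$, (15) gives monotone motion and a duration of at most $12KM_n/U+\theta$. This yields (a)–(c).

Now let $i<n$. By (14) and the induction hypothesis, a subcall that satisfies its hypothesis moves $x_i$ by at most

$$\Delta=CM_{i+1}^{2-\kappa}/\Lambda\le C/\Lambda.$$

*Coasts at a noncritical index.* By (c), a coast starts with $(x_{i+1},\dots,x_n)$ within $C/\Lambda$ of $(\sigma M_{i+1},0,\dots,0)$. Also, $|\tilde x_k|\le M_{i+1}$ for $k\le i$. Since $\theta\le\tau_i$, the coast lasts at most $2\tau_i$.

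As long as $\langle\tilde x\rangle\le2M_{i+1}$, (16) bounds the displacement of each coordinate by

$$4K\tau_i(2M_{i+1})^q=M_{i+1}/4.$$

By continuity, throughout the coast, $|x_k|<2M_{i+1}$ for $k>i$ and $\sigma x_{i+1}\ge M_{i+1}/2$. Thus (15) applies, and the next subcall satisfies its hypothesis.

Since $\kappa\ge q$, each round other than the last increases $\sigma x_i$ by at least

$$\frac{\tau_iM_{i+1}}{4K}-\Delta\ge\frac{M_{i+1}^{2-q}}{C}.$$

These increases total at most $3M_i$. The number of rounds is therefore at most

$$\nu_i=1+\lfloor CM_iM_{i+1}^{q-2}\rfloor.\tag{17}$$

For $q<2$, we have $M_{i+1}^{2-q}=\Lambda^{2-q}M_i^2$, so $\nu_i=1$.

*The coast at the critical index.* This coast starts with $|x_n-\sigma E^2|\le C/\Lambda$. While $E\le\sigma x_n\le E^3$, we have $\langle\tilde x\rangle=|x_n|$, so

$$\sigma\dot x_{n-1}\ge\frac{|x_n|}{K}-9KM_{n-1}^2\ge\frac{|x_n|}{2K},\qquad\Big|\frac{d}{dt}\ln|x_n|\Big|\le K|x_n|\le2K^2\sigma\dot x_{n-1}.$$

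Before the coast stops, $\sigma x_{n-1}$ increases by at most $3M_{n-1}+C/\Lambda\le4M_{n-1}$. Hence

$$\big|\ln|x_n|-2\Lambda M_{n-1}\big|\le8K^2M_{n-1}+1<\Lambda M_{n-1}.$$

So $\sigma x_n$ stays in $(E,E^3)$, and the coast ends within time $8KM_{n-1}/E\le8K/(\Lambda M_{n-1})$. There is a single round, and we put $\nu_{n-1}=1$. The final subcall satisfies its hypothesis.

*Completing the induction.* In both cases, each round starts with $x_i$ on the segment in (b). A subcall moves $x_i$ by at most $\Delta$. A coast moves it in direction $\sigma$, and stops within time $\theta$ once $\sigma(x_i-a)\ge0$. Together with (b) and (c) for the subcalls, this proves (b) and (c).

At the critical index, (a) follows by adding the two subcalls to the coast. At a noncritical index, the subcalls take total time at most

$$C(\nu_i+1)M_{i+1}^{1-\kappa}\le CM_i/M_{i+1}.$$

By (14), they move $x_i$ by at most $CM_i$ in total. By (b), the coasts then also move it by at most $CM_i$. By (15), the coasts take time at most $CM_i/M_{i+1}=CM_i^{1-\kappa}/\Lambda$. This proves (a).

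*Returning to the original plant.* A solution of the original plant solves the modified one until some $|x_k|$ reaches $3M_k$, and it can be continued as a modified solution. By (b) for $i=1$, that value is never reached.

*Counting pieces.* Let $P_i$ be the largest number of pieces in a call of $\mathrm{Move}_i$. Then $P_n=1$ and $P_i+1\le(\nu_i+1)(P_{i+1}+1)$. If $\gamma=0$, every call with $i<n$ has one round, and $P_1=2^n-1$.

If $q\ge2$ and $i$ is noncritical, (12) and (17) bound $\nu_i+1$ by a multiple of $M^{(q-1)^2q^{i-1}}$. These exponents are summed over $i\le n-1$ when $q>2$, and over $i\le n-2$ when $q=2$. In each case the sum is $\gamma$. $\square$

The count $2^n-1$ comes from the Tower of Hanoi recursion. For $q$ close to 2, exponential growth in $n$ is unavoidable.

**Theorem 3.** *Let $3/2<q<2$, and consider the plant in $\mathcal P(q,1)$ given by*

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=d(t)\langle x\rangle^q+u,\qquad|d|\le1.$$

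*Let $R$ be large and $x(0)=(R,0,\dots,0)$.*

(i) *For every $d$, a feedback using $2^n-1$ pieces reaches $\langle x\rangle\le R/2$.*

(ii) *Against the causal disturbance $d=\operatorname{sgn}u$, every piecewise constant input that reaches this set has more than $2^{n-2}$ pieces.*

**Proof.** Part (i) is Lemma 3 with $M=R$ and $a=0$.

For (ii), suppose that at most $2^{n-2}$ pieces reach the set at time $t_f$. Fix $\alpha\in(1/2,q-1)$. On each piece, $x_n$ is monotone and $|\dot x_n|\ge\langle x\rangle^q$. Therefore

$$\int_0^{t_f}\langle x\rangle^\alpha dt\le2^{n-2}\int_{\mathbb R}\langle w\rangle^{\alpha-q}dw=:C_0<\infty.\tag{18}$$

Call an interval an *$i$-interval* if its endpoints $a,b$, taken in some order, satisfy

$$H:=|x_i(b)|\ge R,\qquad\langle x(b)\rangle\le H^{1/\alpha},\qquad\langle x(a)\rangle\le H/2.$$

The interval $[0,t_f]$ is a 1-interval. On an $i$-interval with $i<n$, we have $\int|x_{i+1}|\,dt\ge H/2$. By (18), some interior point $t'$ satisfies

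$$H':=|x_{i+1}(t')|\ge\frac{H}{2C_0}\langle x(t')\rangle^\alpha.$$

For large $R$, this gives $\langle x(t')\rangle\le(H')^{1/\alpha}$. Since $\langle x(t')\rangle\ge H'$ and $\alpha>1/2$, it also gives

$$H'\ge\big(H/(2C_0)\big)^{1/(1-\alpha)}\ge2H^{1/\alpha}.$$

Thus $t'$ splits the interval into two $(i+1)$-intervals.

We obtain $2^{n-2}$ intervals of index $n-1$ with disjoint interiors. Each contains a point where $|x_n|$ exceeds its values at both endpoints. So $x_n$ is not monotone there, and each interior contains a jump of $u$. This requires at least $2^{n-2}+1$ pieces, a contradiction. $\square$

## 5. Coded Event-triggered Control with an Unknown Bound

We now transmit the scale by zooming, as in Brockett and Liberzon (2000). We also raise a guess for $K$ whenever its predictions fail, as in switching adaptive control (Fu and Barmish, 1986; Miller and Davison, 1991).

Choose scales with $\mu_0=1+\sup|r|$ and $\mu_{\ell+1}\ge4\mu_\ell$. For a guess $j\ge1$ and a level $\ell\ge0$, use Section 4 with $K=j$, $M=\mu_\ell$ and $\Lambda=\Lambda_j$, chosen below. Write $M_k(j,\ell)$ and $U(j,\ell)$ for the resulting values. The decoder stores $(j,\ell)$, starts with $j=1$, and follows Table 1.

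**Table 1.** The decoder.

| String | Counter update | Input |
|---|---|---|
| 000 | none | $0$ |
| 001 | none | $U(j,\ell)$ |
| 010 | none | $-U(j,\ell)$ |
| 011 | $\ell\leftarrow\ell+1$ | $0$ |
| 100 | $\ell\leftarrow0$ | $0$ |
| 101 | $j\leftarrow j+1,\ \ell\leftarrow0$ | $0$ |

The controller runs consecutive *cycles*. A cycle with guess $j$, starting at time $s$, selects the least $\ell$ such that $|x_k(s)|\le M_k(j,\ell)$ for all $k$. It has three phases.

1. Send 100, or 101 if the previous cycle was aborted. Then send $\ell$ copies of 011. Hold each of these strings for time $\theta/(\ell+1)$.
2. Run $\mathrm{Move}_1(r(s))$, sending one string per piece.
3. Send 000 and wait for time $1/\Lambda_j$.

Suppose the plant lies in $\mathcal P(q,j)$, and allow $C$ to depend also on $r$. Phase 1 moves each coordinate by at most $C/\Lambda_j$, by (14). Lemma 3 therefore applies to Phase 2, which ends within $C/\Lambda_j$ of $(r(s),0,\dots,0)$. In Phase 3, $|\dot x_k|\le2j\langle x\rangle^q$, so the state moves by at most $C/\Lambda_j$. The whole cycle lasts at most $C/\Lambda_j$, and $r$ changes by at most $C/\Lambda_j$ during it.

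Put $\delta_j=2^{-j-1}\min\{T,\varepsilon\}$. The preceding bounds are uniform in $\ell$. We can thus choose a nondecreasing sequence $\Lambda_j$, and constants $B_j$, such that every plant in $\mathcal P(q,j)$ passes the following tests.

- **(T1)** Throughout the cycle, $t-s<\delta_j$, $|x_k|<3M_k(j,\ell)$ for all $k$, and $|x_1-r|<|x_1(s)-r(s)|+\delta_j$.
- **(T2)** Phase 2 uses at most $B_j\mu_\ell^\gamma$ pieces.
- **(T3)** At the end, $|x_1-r|\le\delta_j$ and $\langle x\rangle\le\mu_0$.

The controller *aborts* a cycle at the first instant when (T1) fails, a piece beyond the budget in (T2) is due, or the cycle ends without (T3). A cycle with guess $j+1$ then starts immediately, and its first string replaces any string due at that instant. A cycle that is not aborted is *completed*, and the next cycle keeps the same guess.

**Theorem 4.** *Let Assumptions 1–2 hold, and let $h:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. The scales $\mu_\ell$ can be chosen, independently of $K$ and $x(0)$, so that every maximal closed-loop solution has the following properties. Here $R=\langle x(0)\rangle$, and $C$ depends only on $K$ and the design data.*

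(i) *The solution is captured by time $T$, and $|x_1-r|<|x_1(0)-r(0)|+\varepsilon$ at all times.*

(ii) *The state, input and counters are bounded, and $\inf_k(t_{k+1}-t_k)>0$.*

(iii) *The input has at most $C(R^\gamma+t)$ jumps in $[0,t]$, and*

$$N(t)\le\begin{cases}C(R^\gamma+t),&\gamma>0,\\ C(h(R)+t),&\gamma=0.\end{cases}$$

(iv) *If $q>2$, then $\sup|u|\le CR^{q^n}$.*

**Proof.** Test (T1) holds at the start of each cycle, so each cycle has positive length. The tests bound its duration, its state and its number of strings, whether or not the guess is correct. Hence the solution exists throughout each cycle.

Let $J=\lceil K\rceil$. No cycle with guess $J$ is aborted, so there are fewer than $J$ aborts. A completed cycle lasts at least $1/\Lambda_J$. The solution is therefore global.

The first completed cycle ends by time $\sum_j\delta_j\le T/2$. Until then, $|x_1-r|$ grows by at most $\sum_j\delta_j\le\varepsilon/2$. At any later time, let $j'$ be the guess of the most recent completed cycle. The cycles since then have guesses $j',j'+1,\dots$, so (T3) and (T1) give

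$$|x_1-r|\le\delta_{j'}+\sum_{j\ge j'}\delta_j\le3\varepsilon/4.$$

This proves (i).

Induction on $k$ in (12)–(13) gives $M_k(j+1,\ell+1)\ge4M_k(j,\ell)$. By (T1), an abort therefore raises the selected level by at most one. By (T3), a completed cycle is followed by level zero.

Let $\ell_0$ be the least index with $\mu_{\ell_0}\ge R$. Up to and including the first completed cycle, there are at most $J$ cycles, of level at most $\ell_0+J$. All later cycles have level at most $J$. Only finitely many pairs $(j,\ell)$ occur, so all signals are bounded.

Each string is held for at least $\theta/(\ell+1)$, except possibly the last string of an aborted cycle. These exceptions are finite in number, and each is held for a positive time. This proves (ii).

A cycle sends at most $B_j\mu_\ell^\gamma+\ell+2$ strings, and at most $J+1+\Lambda_Jt$ cycles start in $[0,t]$. Consequently,

$$N(t)\le C(\mu_{\ell_0+J}^\gamma+\ell_0+t).$$

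The term $\ell_0$ can be omitted when counting jumps, because 011 is sent only when $u=0$.

If $\gamma>0$, take $\mu_\ell=4^\ell\mu_0$. Then $\mu_{\ell_0+J}\le CR$ and $\ell_0\le1+\log_4R$. If $\gamma=0$, choose the scales so that $h(\mu_\ell)\ge\ell$. Then $\ell_0\le h(R)+1$. This proves (iii).

Finally, for $q>2$, (12) gives $U(j,\ell)\le C\mu_\ell^{q^n}$ for $j\le J$, which proves (iv). $\square$

**Remark 3 (Optimality).** For $\gamma>0$ and $K\ge K_0$, Theorems 1 and 4 show that the optimal worst-case value of $N(T)$ over $\mathcal P(q,K)$ has order $R^\gamma$. For $q>2$, the same controller also has optimal peak-input order, by Theorem 2(i). For $\gamma=0$, the function $h$ cannot be replaced by a constant. Indeed, boundedly many strings produce only finitely many input values, whereas Theorem 2(i) requires arbitrarily large ones.

**Remark 4 (Exponential peaks at $q=2$).** With $\mu_\ell=4^\ell\mu_0$, (13) gives $\ln\sup\langle x\rangle=O(R^{2^{n-2}})$. This order is necessary for any controller that makes $O(R^\gamma)$ updates uniformly over $\mathcal P(2,4)$.

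To see this, suppose it keeps $|x_n|\le Q$ for every plant in that class, starting from $(R,0,\dots,0)$. Take $k=n$ in (3), put $L=\ln(1+Q^2)$, and let

$$\dot x_n=2(1+x_n^2)\sin(W/L)+u.$$

By (5), Lemma 2 applies with $A=0$ and $\Psi=\int_0^{x_n}|v|(1+v^2)^{-1}dv$. It forces at least $c_0R^{2^{n-1}-1}/L$ pieces. Hence $L$ has order at least $R^{2^{n-2}}$.

**Remark 5 (Scope).** Before time $T$, the controller guarantees the overshoot bound in Theorem 4(i). It does not follow the designer-shaped transient envelope of Ji et al. (2024). The lower bounds remain valid when such an envelope is imposed, but we do not claim that they are then sharp. The constants are not optimized, and no advantage is claimed for moderate $R$.

## 6. Examples

**(Case I)** The simulation plant of Ji et al. (2024), including its disturbance, has $n=2$ and lies in $\mathcal P(2,8)$. By Theorem 4, it can be captured with a number of input updates in $[0,T]$ that is bounded independently of the initial state.

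**(Case II)** For $n=2$ and $q=3$, the plant (3), (8) is the real-analytic system

$$\dot x_1=x_1^3+x_2,\qquad\dot x_2=900(1+x_2^2)^{3/2}\sin(x_1^4/16)+u.$$

Capture from $(R,0)$ requires order $R^4$ strings, and the decoder of Table 1 attains this order. Any decoder with bounded increments needs at least order $R^{13}$. For $q=3$ and $n=3$, the corresponding exponents are 16 and 43.

## 7. Conclusion

For strict-feedback systems with polynomial drift growth and unconstrained input amplitude, the worst-case number of input updates needed for entry capture is governed by the exponent (1). Three-bit strings attain this number without knowledge of the plant's constants, whereas bounded increments lose a power of $R$. The optimal count under a prescribed transient envelope remains open. It is also open whether the exponential bound of Theorem 3 holds for a time-invariant plant.
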